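\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}

\begin{document}

\title{Channel Capture Before a Deadline: Sharp First-Order Reliability for Slotted Multiple Access with Count Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers $n$ indistinguishable users that must capture a slotted collision channel within $T$ slots. The users know $n$. After each slot they are told, without error, the number of transmitters capped at a level $q\geq 2$, where $q=\infty$ is allowed. The smallest failure probability over all algorithms is shown to be $K^{-(1/2+o(1))T}$ as $K=\min\{n,T,q\}$ grows, regardless of the relative sizes of the three parameters. In particular, with uncapped counts, $(2+o(1))\log_2 n/\log_2\log_2 n$ slots are necessary and sufficient to elect a leader with probability $1-1/n$. Order $\log n$ slots are needed with idle/success/collision feedback, and also by every algorithm that splits one group of users at a time. The proposed algorithm splits many groups together by coin weighing. The converse combines virtual users with an anti-concentration inequality that removes the dependence on the population size. For $m$ parallel channels with uncapped counts, the logarithm of the optimal failure probability is determined to within constant factors, and separate use of the channels is shown to lose an unbounded factor.
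\end{abstract}

\section{Introduction}

This paper asks how reliably a population of identical users can single out one of its members in a given amount of time. The users share a slotted channel and run independent copies of one algorithm. The channel is \emph{captured} on the first slot in which exactly one of them transmits. The capturing user can then act as a leader, or take the first position in a schedule.

Neely \cite{neely} studies this task when the receiver announces the number of transmitters after every slot. His algorithm repeatedly divides the contenders into two groups and discards one, and he proves that it minimizes the expected capture time for $n\in\{1,2,3,4,6\}$. He asks whether anything is gained by tracking many groups and letting them transmit together, what can be done with less detailed feedback, and whether parallel channels should be operated separately.

The expected capture time is not very sensitive to these choices. It is at most $e$ even if the users ignore the feedback and transmit with probability $1/n$. This paper considers the three questions for the probability of missing a deadline, which is the relevant quantity when a fixed contention period precedes a longer protocol. For this criterion the choices change the order of magnitude of the time required.

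Suppose the deadline is $T$ and the receiver can count up to $q$ transmitters. Let $K=\min\{n,T,q\}$. The main result (Theorem \ref{thm:main}) is that, for large $K$, the smallest possible failure probability $\epsilon^*$ satisfies
\begin{equation}\label{eq:intro}
\log_2\frac{1}{\epsilon^*}=\frac{T}{2}\left(\log_2K+O(\log\log K)\right).
\end{equation}
Thus each slot is worth about $\frac12\log_2K$ bits of reliability. A slot is worth at most 2 bits to an algorithm that works on one group at a time, so simultaneous transmission by many groups gives an unbounded gain. The formula also shows how much feedback is useful. For failure probability $1/n$, a receiver that counts up to $\log n$ is as good, to first order, as a perfect one.

The most difficult part of \eqref{eq:intro} is the converse when $n$ is much larger than $T$, which includes the usual requirement of success with probability $1-1/n$. One count can then carry about $\frac12\log_2 n$ bits, and an argument that only bounds the information in the feedback does not even exclude a constant number of slots. It is shown that no population, however large, can turn the feedback into more than $(\frac12+o(1))\log_2T$ bits of reliability per slot.

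The exact minimum of the expected capture time is not determined here. It is shown that \eqref{eq:intro} can be met at all deadlines by one algorithm whose mean is arbitrarily close to that minimum.

\subsection{Leader election and symmetry breaking}

With idle/success/collision feedback and unknown $n$, a leader can be elected in expected time $O(\log\log n)$ \cite{willard}, and a further $O(\log(1/\epsilon))$ slots give failure probability $\epsilon$ \cite{nakano}. Order $\log n$ slots are needed when $\epsilon=1/n$ (see, for example, \cite{newport}). Count feedback with a deadline appears in \cite{aps}, where threshold questions are used to find the largest member of a random sample. Those questions refine one group at a time.

The recent work \cite{zcy} develops error exponents for symmetry breaking over general noisy channels with a fixed number of users. It concentrates on giving every user a distinct name and notes extensions to leader election. For its main example it leaves open how the optimal exponent depends on the number of users. The current paper treats one noiseless channel, and its bounds are uniform in the number of users and the deadline.

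\subsection{Count feedback and coin weighing}

A count of transmitters is a reading of a spring scale. It is classical that $L$ readings can identify about $\frac12L\log_2L$ binary unknowns \cite{erdos-renyi}\cite{lindstrom}. Pippenger \cite{pippenger} shows that count feedback allows random access with throughput one, and \cite{ruszinko} gives an explicit protocol based on coin weighing. The idea of weighing many groups of users together comes from that line of work, which concerns average throughput. Reaching the constant in \eqref{eq:intro} requires more, because reading the counts of all groups in full is too slow when the groups are pairs.

\subsection{Tools used in the converse}

The converse starts from virtual users that can send several packets, a device introduced in \cite{neely}. Lemma \ref{lem:convex} is a form of Han's inequality \cite{han}. A similar use of independence underlies the dependence balance bounds of \cite{hekstra}, and no novelty is claimed for the sampling estimate in Section \ref{sec:small}. Lemma \ref{lem:anti} is a Hal\'asz-type inequality \cite{halasz}, proved by the Fourier and H\"older method also used in \cite{fjz}. The leave-one-out step in Section \ref{sec:predict} is familiar from matrix sampling \cite{cohen}. The main new step is to bound both the entropy of the feedback and an overcounting factor by the same determinant, which then cancels.

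\subsection{Outline}

Section \ref{sec:model} gives the model and the main theorem. Section \ref{sec:alg} develops the algorithm and Section \ref{sec:converse} proves the converse. Section \ref{sec:multi} treats multiple channels.

\section{Capture before a deadline}\label{sec:model}

All logarithms are base 2 unless written as $\ln$. The constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute.

\subsection{Algorithms and feedback}

There are $n\geq2$ users, all of which start on slot 1. Let $F[t]$ be the number of transmitters on slot $t$. Fix $q\in\{2,3,\ldots\}\cup\{\infty\}$. At the end of slot $t$ every user learns
$$G[t]=\min\{F[t],q\}.$$
The case $q=2$ is idle/success/collision feedback, and the case $q\geq n$ is the model of \cite{neely}.

User $i$ has a private seed $U_i$, and the seeds are i.i.d.\ uniform on $[0,1)$. Users do not know their indices. An \emph{algorithm} is a sequence of Borel measurable functions $a_t$ with values in $\{0,1\}$, which may depend on $n,T,q$. User $i$ transmits on slot $t$ if and only if
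$$a_t(U_i;G[1],\ldots,G[t-1])=1.$$
A user's earlier decisions are functions of the same arguments, so this covers arbitrary use of memory. Let $Z$ be the first slot with $F[t]=1$. Define the optimal \emph{reliability}
$$R(n,T,q)=\sup\,\log\frac{1}{P[Z>T]},$$
where the supremum is over all algorithms. Shared randomness does not increase $R$, as is seen by conditioning on it. Capture and leader election differ by at most one slot, since a capturing user knows that it is unique and an elected leader can transmit alone.

\subsection{Main result}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, whenever $K=\min\{n,T,q\}\geq2$,
\begin{equation}\label{eq:main}
\frac12\log K-\frac32\log\log K-C\ \leq\ \frac{R(n,T,q)}{T}\ \leq\ \frac12\log K+\log\log K+C.
\end{equation}
\end{thm}

The left inequality is proven in Section \ref{sec:alg} and the right in Section \ref{sec:converse}.

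\begin{cor}\label{cor:time}
Let $T^*$ be the smallest deadline for which some algorithm has failure probability at most $\epsilon$. Let $J=\min\{n,q,\log(1/\epsilon)\}$. As $J\rightarrow\infty$,
$$T^*=(2+o(1))\frac{\log(1/\epsilon)}{\log J}.$$
In particular, if $c>0$ is fixed, $\epsilon=n^{-c}$, and $q\geq\log n$, then $T^*=(2c+o(1))\log n/\log\log n$.
\end{cor}

\begin{IEEEproof}
Fix $\gamma>0$ and let $T=\lceil\gamma\log(1/\epsilon)/\log J\rceil$. For large $J$ we have $\gamma J/\log J\leq K\leq J$. Theorem \ref{thm:main} gives $R(n,T,q)=(\gamma/2+o(1))\log(1/\epsilon)$. Hence $T$ slots eventually suffice if $\gamma>2$ and do not suffice if $\gamma<2$.
\end{IEEEproof}

\subsection{Algorithms that split one group at a time}

Consider algorithms that maintain a partition of the users into groups of commonly known sizes, starting with a single group. On each slot one group is selected. Its members transmit independently with a common probability, and it is divided into transmitters and non-transmitters. The algorithm of \cite{neely} has this form.

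\begin{lem}
Every such algorithm has $P[Z>T]\geq4^{-T}$.
\end{lem}

\begin{IEEEproof}
Suppose the selected group has size $s\geq2$ and uses probability $p$. We claim that $F[t]\in\{1,s-1\}$ with probability at most $3/4$. By symmetry assume $p\leq1/2$. For $s\in\{2,3\}$ the probability is $sp(1-p)\leq 3/4$. For $s\geq4$ it is at most $(1-1/s)^{s-1}+s2^{-s}\leq3/4$. Outside this event there is no success and no group of size one is created, so the argument can be repeated on the next slot.
\end{IEEEproof}

\section{The Batch-Split algorithm}\label{sec:alg}

If the $s$ members of a group toss fair coins, they all agree with probability $2^{-(s-1)}$. The algorithm has many groups toss coins together, and arranges to read only $s-1$ bits from each group of size $s$. Every bit that is read then halves the probability of making no progress.

\subsection{Weighing many groups}

The next lemma is a version of Lindstr\"om's construction \cite{lindstrom}. A proof in the Fourier style of \cite{bshouty} is included for completeness.

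\begin{lem}\label{lem:matrix}
Fix positive integers $\nu$ and $b$. Let $L=2^\nu$ and $c=\lceil\nu L/(2b)\rceil$. There is an $L\times c$ binary matrix $\Lambda$ such that $x\mapsto\Lambda x$ is injective on $\{0,\ldots,2^b-1\}^c$.
\end{lem}

\begin{IEEEproof}
Index the rows by the sets $r\subseteq\{1,\ldots,\nu\}$. Create a column $(\alpha,i)$ for each nonempty $\alpha\subseteq\{1,\ldots,\nu\}$ and each integer $0\leq i<\lceil|\alpha|/b\rceil$. Since $bi\leq|\alpha|-1$, we can select $2^{bi}$ subsets of $\alpha$ that have even size. The column has a 1 in row $r$ if and only if $r\cap\alpha$ is selected. Then
$$\sum_r(-1)^{|r\cap\beta|}\Lambda_{r,(\alpha,i)}=\begin{cases}0&\mbox{if }\beta\not\subseteq\alpha,\\ 2^{\nu-|\alpha|}2^{bi}&\mbox{if }\beta=\alpha.\end{cases}$$
Let $z\neq0$ be an integer vector with entries of magnitude less than $2^b$. Choose $\beta$ maximal such that $z_{(\beta,i)}\neq0$ for some $i$. Then
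$$\sum_r(-1)^{|r\cap\beta|}(\Lambda z)_r=2^{\nu-|\beta|}\sum_iz_{(\beta,i)}2^{bi}\neq0,$$
because the first nonzero $z_{(\beta,i)}$ is not divisible by $2^b$. Thus $\Lambda z\neq0$. There are at least $\sum_\alpha|\alpha|/b=\nu L/(2b)$ columns, and we keep $c$ of them.
\end{IEEEproof}

\subsection{The algorithm}

Fix an integer $\nu\geq3$ and define
$$L=2^\nu,\qquad N=\nu^2L,\qquad c_s=\left\lceil\frac{\nu L}{2(s-1)}\right\rceil\quad\forall s\in\{2,\ldots,\nu\}.$$
Assume $\min\{n,q\}>4N$. Let $\Lambda_s$ be the matrix of Lemma \ref{lem:matrix} with $b=s-1$.

The users maintain a common ordered list of disjoint groups and their sizes. Each user knows which group, if any, contains it. The list is initially empty. A group \emph{splits} when its members toss fresh fair coins and do not all agree, and it is then replaced by its two parts. Until a group of size one appears, each \emph{round} follows the first rule below that applies.

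\begin{enumerate}
\item \emph{The list is empty.} Every user transmits with probability $2N/n$. If the count is in $[N,4N]$, the transmitters form the first group and all other users stay silent from then on. All later counts are less than $q$, and so are reported exactly.

\item \emph{Some group has size greater than $\nu$.} The members of the first such group toss coins and those with heads transmit. The count gives the sizes of the two parts.

\item \emph{All groups have sizes in $\{2,\ldots,\nu\}$.} Take the smallest $s$ for which there are at least $c_s$ groups of size $s$. One exists because $\sum_{s=2}^\nu s(c_s-1)<N$. The members of the first $c_s$ such groups each toss one coin. Let $x_i$ be the number of heads in the $i$th of these groups. On the $r$th of the next $L$ slots, the heads of group $i$ transmit if entry $(r,i)$ of $\Lambda_s$ is 1. All users learn $\Lambda_sx$.
\begin{itemize}
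\item If $s\geq3$ then $x_i\leq s<2^{s-1}$. The users recover $x$ and update the list.
\item If $s=2$ the users guess that no pair has split. They find the unique binary vector $z$ with $\Lambda_2(2z)=\Lambda_2x$, and set $z=0$ if there is none. On one additional slot, each member of pair $i$ transmits if its coin differs from $z_i$ (with heads equal to 1). If no pair split, the guess is correct and this slot is idle. If some pair split, one of its members transmits whatever the value of $z$. Thus all users learn whether a pair has split.
\end{itemize}
\end{enumerate}

The rounds stop when a group of size one is created. If that group is known, its member transmits alone. Otherwise one of $c_2$ pairs is known to have split, and the heads of these pairs transmit in turn, one slot per pair. In both cases a success occurs within $c_2\leq N$ further slots. Any success that occurs earlier by accident is ignored in the analysis.

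\subsection{Failure probability}

\begin{lem}\label{lem:batch}
Batch-Split satisfies $P[Z>T]\leq2^{9\nu N-(\nu/2-1)T}$ for every $T$.
\end{lem}

\begin{IEEEproof}
Let $\theta=\nu/2-1$. Consider a round that lasts $\ell$ slots and increases the number of groups by $\rho$. A successful use of rule 1 has $\rho=1$, and split pairs are counted even before they are located. We claim that, given any past,
\begin{equation}\label{eq:drift}
\expect{2^{\theta\ell-2\nu\rho}}\leq1.
\end{equation}
Under rule 1, Chebyshev's inequality gives $P[\rho=0]\leq2/N\leq2^{-\nu}$. Under rule 2 we also have $P[\rho=0]\leq2^{-\nu}$. In both cases $\ell=1$, and the expectation is at most $2^\theta(2^{-\nu}+2^{-2\nu})\leq1$. Under rule 3,
\begin{align*}
\expect{2^{\theta\ell-2\nu\rho}}&\overset{(a)}{\leq}2^{\theta(L+1)}\left(2^{1-s}+2^{-2\nu}\right)^{c_s}\\
&\overset{(b)}{\leq}2^{\theta(L+1)-\nu L/2}\left(1+\frac{1}{2L}\right)^{\nu L/2}\\
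&\leq2^{\nu/2-L-1}e^{\nu/4}\leq1,
\end{align*}
where (a) holds because the groups split independently; (b) holds because $(s-1)c_s\geq\nu L/2$, $s\leq\nu$, and $c_s\leq\nu L/2$. This proves \eqref{eq:drift}.

Let $t_r$ be the elapsed time and $N_r\leq4N$ the number of groups after $r$ rounds. By \eqref{eq:drift}, the process $2^{\theta t_r-2\nu N_r}$, frozen when the rounds stop, is a nonnegative supermartingale that starts at 1. If $Z>T$ then $t_r>T-N$ for some $r$, so the process reaches $2^{\theta(T-N)-8\nu N}$. By the maximal inequality this has probability at most $2^{8\nu N+\theta N-\theta T}$. Finally, $\theta\leq\nu$.
\end{IEEEproof}

\begin{IEEEproof}(Theorem \ref{thm:main} achievability)
Since $R\geq0$, we can assume $K$ exceeds a large constant. Choose the largest $\nu$ with $5\nu^32^\nu\leq K$. Then $4N<K$, $9\nu N\leq2T$, and $\nu\geq\log K-3\log\log K-4$. Lemma \ref{lem:batch} gives $R(n,T,q)\geq(\nu/2-3)T$, which proves the left inequality of \eqref{eq:main}.
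\end{IEEEproof}

\subsection{Unknown deadlines and the expected capture time}

Call the algorithm that always transmits with probability $1/n$ \emph{Aloha}. It has $P[Z>T]\leq(1-1/e)^T$. Let $z^*(n,q)\leq e$ be the infimum of $\expect{Z}$ over all algorithms.

\begin{cor}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For every $n$ and $q$, a single algorithm has $\expect{Z}\leq z^*(n,q)+\eta$ and, for all $T\geq2$,
$$\log\frac{1}{P[Z>T]}\geq T\left(\frac12\log K-2\log\log K-C_\eta\right),\qquad K=\min\{n,T,q\}.$$
\end{cor}

\begin{IEEEproof}
First consider a schedule whose $i$th stage consists of $i$ blocks of length $2^i$. Each block uses fresh randomness and runs Batch-Split (when its parameters are defined) or Aloha, whichever is more reliable for that length. The Aloha bound shows that the mean capture time of the schedule is at most an absolute constant $C_0$.

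Suppose slot $T$ is in stage $I$, so that $(I-1)2^{I-1}\leq T\leq I2^{I+1}$. Then $\min\{K,2^I\}\geq K/(2\log K)$. A completed block of stage $I-r$ therefore contributes at least $\frac12\log K-2\log\log K-r/2-O(1)$ bits per slot. The terms $r/2$ cost at most $\sum_r rI2^{I-r}=O(T)$ bits in total. Omitting the unfinished block costs at most $2^I\log K=O(T)$ bits. Hence the schedule satisfies the desired tail bound.

Now run an algorithm with mean at most $z^*(n,q)+\eta/2$ for $t_0$ slots, and then start the schedule. By Markov's inequality the mean increases by at most $C_0(e+1)/t_0$, which is at most $\eta/2$ for a suitable $t_0$ depending only on $\eta$. The delay changes only the constant $C_\eta$.
\end{IEEEproof}

\section{Converse}\label{sec:converse}

This section proves the right inequality of \eqref{eq:main}. The failure event used in the proof is that the feedback looks as if the users were joined in inseparable pairs.

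\subsection{Preliminary inequalities}

Two standard facts are used. First, for an integer-valued random variable $W$ and a real number $c$,
\begin{equation}\label{eq:maxent}
H(W)\leq\frac12\log\left(2\pi e\left(\expect{(W-c)^2}+\tfrac1{12}\right)\right).
\end{equation}
This follows by adding an independent uniform variable on $[-\frac12,\frac12]$ and comparing with a Gaussian. Second, if $\mathcal{J}$ is a uniformly random $j$-element subset of $\{1,\ldots,N\}$ and $z_1,\ldots,z_N$ are real numbers, the variance formula for sampling without replacement gives
\begin{equation}\label{eq:sample}
\expect{\Big(\sum_{i=1}^Nz_i-\frac Nj\sum_{i\in\mathcal{J}}z_i\Big)^2}\leq\frac Nj\sum_{i=1}^Nz_i^2.
\end{equation}

\begin{lem}\label{lem:anti}
Let $v_1,\ldots,v_N\in\{0,1\}^d$ be nonzero column vectors, not necessarily distinct. Let $\mathcal{J}$ be a uniformly random subset of $\{1,\ldots,N\}$ of size $\lceil N/2\rceil$. For every $z\in\mathbb{Z}^d$,
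$$P\Big[\sum_{i\in\mathcal{J}}v_i=z\Big]\leq2e^{d/2}\sqrt{N}\,\det\Big(I+\frac1d\sum_{i=1}^Nv_iv_i^\top\Big)^{-1/2}.$$
\end{lem}

\begin{IEEEproof}
Let $\mathcal{B}$ be the family of index sets whose vectors are linearly independent, including the empty set. By the Cauchy--Binet formula, the determinant is the sum over $B\in\mathcal{B}$ of the Gram determinant of $\{v_i/\sqrt d\}_{i\in B}$. These vectors have norm at most 1, so Hadamard's inequality shows that the sum is at most $|\mathcal{B}|$.

Let $p_i>0$ be the fraction of sets in $\mathcal{B}$ that contain $i$. Then $\sum_ip_i\leq d$. Subadditivity of entropy, applied to a uniformly random member of $\mathcal{B}$, gives
\begin{equation}\label{eq:indep}
\ln|\mathcal{B}|\leq\sum_i\left(p_i\ln\frac1{p_i}+p_i\right)\leq\sum_ip_i\ln\frac1{p_i}+d.
\end{equation}
Let $\xi_1,\ldots,\xi_N$ be independent fair bits, and let $f_i(\omega)=|\cos(\pi\omega^\top v_i)|$ for $\omega\in[0,1]^d$. Then
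\begin{align*}
P\Big[\sum_i\xi_iv_i=z\Big]&\overset{(a)}{\leq}\int\prod_if_i\,d\omega
\overset{(b)}{\leq}\prod_{B\in\mathcal{B}}\Big(\int\prod_{i\in B}f_i^{1/p_i}d\omega\Big)^{1/|\mathcal{B}|}\\
&\overset{(c)}{=}\prod_i\Big(\int_{-1/2}^{1/2}(\cos\pi x)^{1/p_i}dx\Big)^{p_i}
\overset{(d)}{\leq}\prod_ip_i^{p_i/2}\overset{(e)}{\leq}\frac{e^{d/2}}{\sqrt{|\mathcal{B}|}},
\end{align*}
where (a) is Fourier inversion; (b) is H\"older's inequality, since $i$ belongs to $p_i|\mathcal{B}|$ sets; (c) holds because, for linearly independent integer vectors $v_i$ and uniform $\omega$, the values $\omega^\top v_i$ modulo 1 are independent and uniform; (d) uses $\cos\pi x\leq e^{-\pi^2x^2/2}$ for $|x|\leq1/2$; (e) is \eqref{eq:indep}. To finish, condition on $\sum_i\xi_i=\lceil N/2\rceil$, an event of probability at least $1/(2\sqrt N)$.
\end{IEEEproof}

\subsection{Reduction to even $n$}

\begin{lem}\label{lem:odd}
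For even $n\geq0$ we have $R(n+3,T,q)\leq R(n,T,q)+3T$, where $R(0,T,q)=0$.
\end{lem}

\begin{IEEEproof}
Fix an algorithm $\{a_t\}$ for $n+3$ users. We construct an algorithm for $n$ users that simulates the other three. It maintains a simulated feedback sequence $y_1,y_2,\ldots$ and nested sets $Q_t$, with $Q_0=[0,1)$. On slot $t$, let $b_t\in\{0,1\}$ be the smallest value that $a_t(\cdot\,;y_1,\ldots,y_{t-1})$ takes on at least half the measure of $Q_{t-1}$. Let $Q_t$ be the part of $Q_{t-1}$ on which it takes that value. The $n$ users transmit according to $a_t(U_i;y_1,\ldots,y_{t-1})$, observe $G[t]$, and set $y_t=\min\{G[t]+3b_t,q\}$.

The set $Q_T$ depends only on $U_1,\ldots,U_n$ and has measure at least $2^{-T}$. With conditional probability at least $8^{-T}$ it contains three further independent seeds. In that case the counts of the original algorithm are $F[t]+3b_t$, where $F[t]$ is the count of the $n$-user algorithm. If $F[t]\neq1$ then $F[t]+3b_t\neq1$. The original failure probability is therefore at least $8^{-T}$ times that of the new algorithm.
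\end{IEEEproof}

The right side of \eqref{eq:main} is increasing in $K$. It thus suffices to treat $n=2k$, which is assumed for the rest of this section.

\subsection{Virtual users}

Fix an algorithm for $2k$ users. Consider $k$ \emph{virtual users} with seeds $U_1,\ldots,U_k$. They run the same algorithm, but each sends two packets whenever it transmits. Let $S[t]$ be the number of virtual users that transmit on slot $t$. Their feedback is
$$Y[t]=\min\{2S[t],q\}.$$
The sequence $Y=(Y[1],\ldots,Y[T])$ is a symmetric function of $U_1,\ldots,U_k$, and none of its entries equals 1. Write $p(y)=P[Y=y]$ and $Y^{t-1}=(Y[1],\ldots,Y[t-1])$. Define $S'[t]$ and $Y'$ in the same way from $U_{k+1},\ldots,U_{2k}$.

Suppose $Y=Y'=y$. Then the $2k$ actual users also produce the feedback $y$, and so they fail. Indeed, if their feedback agrees with $y$ before slot $t$, then $F[t]=S[t]+S'[t]$. If $y_t<q$, both terms equal $y_t/2$. If $y_t=q$, both are at least $q/2$. In either case $G[t]=y_t$. By independence and Jensen's inequality,
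\begin{equation}\label{eq:collision}
P[Z>T]\geq\sum_yp(y)^2\geq2^{-H(Y)}.
\end{equation}

Write $U^j=(U_1,\ldots,U_j)$, and let $\mathcal{U}$ be the unordered set $\{U_1,\ldots,U_k\}$. Given $\mathcal{U}$, the sequence $Y$ is fixed and the seeds are in uniformly random order. Thus the first $j$ virtual users are a uniform sample of the population, however adaptive the algorithm is. Define
$$g(j)=I(Y;U^j)=H(Y)-H(Y|U^j).$$

\begin{lem}\label{lem:convex}
The sequence $g(0),\ldots,g(k)$ is convex, with $g(0)=0$ and $g(k)=H(Y)$.
\end{lem}

\begin{IEEEproof}
The endpoint values are immediate. For $j<k$, independence of the seeds and symmetry give
$$g(j+1)-g(j)=I(U_{j+1};Y,U^j)=I(U_k;Y,U^j),$$
which is nondecreasing in $j$.
\end{IEEEproof}

\subsection{Case $K=\min\{n,q\}$}\label{sec:small}

Each $Y[t]$ takes at most $K+1$ values, so \eqref{eq:collision} proves the result for bounded $K$. Assume $K$ is large and let $j=\lceil k/\log K\rceil$. Since $k\geq K/2$, we have $j/k=O(1/\log K)$. Define the estimates
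$$\hat S[t]=\frac kj\sum_{i=1}^ja_t(U_i;Y^{t-1}),\qquad\hat Y[t]=\min\{2\hat S[t],q\}.$$
Condition on $\mathcal{U}$. By \eqref{eq:sample}, the mean square error of $\hat S[t]$ is at most $S[t]\log K$. If $2S[t]\leq q$, then $2S[t]\leq K$ and $|Y[t]-\hat Y[t]|\leq2|S[t]-\hat S[t]|$. If $2S[t]>q$, then $q=K$ and
$$|Y[t]-\hat Y[t]|=\max\{q-2\hat S[t],0\}\leq\frac{q}{S[t]}\,|S[t]-\hat S[t]|.$$
In both cases the mean square error of $\hat Y[t]$ is at most $2K\log K$. Hence
$$\left(1-\frac jk\right)H(Y)\overset{(a)}{\leq}H(Y|U^j)\overset{(b)}{\leq}\frac T2\log\left(2\pi e\left(2K\log K+\tfrac1{12}\right)\right),$$
where (a) holds by Lemma \ref{lem:convex}; (b) holds by the chain rule, \eqref{eq:maxent}, and Jensen's inequality. It follows that $H(Y)\leq\frac T2(\log K+\log\log K+O(1))$. With \eqref{eq:collision}, this proves the converse in this case.

\subsection{Case $K=T<\min\{n,q\}$}

An algorithm for capped counts can also be run with full counts, so assume $q=\infty$. Now $Y[t]=2S[t]$. The bound \eqref{eq:collision} is no longer adequate, because $H(Y)$ can be of order $T\log n$. That bound requires one particular division of the users into halves to be balanced on every slot, whereas any balanced division causes failure. We recover the loss by showing that a population has few balanced divisions.

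Let $d=T+1$. For a seed $u$ and a feedback sequence $y$, define vectors with coordinates $0,1,\ldots,T$ by
\begin{align*}
v(u;y)&=\big(1,\,a_1(u),\,a_2(u;y_1),\,\ldots,\,a_T(u;y_1,\ldots,y_{T-1})\big)^\top,\\
s(y)&=\big(k,\,y_1/2,\,\ldots,\,y_T/2\big)^\top.
\end{align*}
Induction over the slots shows that
\begin{equation}\label{eq:consistent}
Y=y\iff\sum_{i=1}^kv(U_i;y)=s(y).
\end{equation}
Let $V_i=v(U_i;Y)$. The vectors $V_1,\ldots,V_k$ are exchangeable because $Y$ is symmetric in the seeds. Define
$$\Phi=\det\Big(I+\frac1d\sum_{i=1}^kV_iV_i^\top\Big),\qquad D=\frac12\expect{\log\frac\Phi k},\qquad h=\lfloor k/2\rfloor.$$
We claim that, for every integer $1\leq j\leq k/2$,
\begin{align}
\log\frac1{P[Z>T]}&\leq H(Y)-D+O(T),\label{eq:claim1}\\
H(Y|U^h)&\geq D-O(T),\label{eq:claim2}\\
H(Y|U^{2j})&\leq D+\frac d2\log d+\Big(T+\frac12\Big)\log\frac kj+O(T).\label{eq:claim3}
\end{align}
The next three subsections prove these claims. The quantity $D$ may grow with $n$, but it cancels when they are combined.

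Assume $T\geq T_0$ for a large absolute constant $T_0$, and take $j=\lceil k/\log T\rceil$. Since $k>T/2$, we have $2j<h$ and $2j/(h-2j)=O(1/\log T)$. Let
$$\Gamma=\frac T2\log T+T\log\log T.$$
Then \eqref{eq:claim3} gives $H(Y|U^{2j})\leq D+\Gamma+O(T)$. Subtracting \eqref{eq:claim2} gives $g(h)-g(2j)\leq\Gamma+O(T)$. By Lemma \ref{lem:convex},
$$g(2j)\leq\frac{2j}{h-2j}\big(g(h)-g(2j)\big)=O(T).$$
Substituting $H(Y)=g(2j)+H(Y|U^{2j})$ into \eqref{eq:claim1} yields
$$\log\frac1{P[Z>T]}\leq\Gamma+O(T),$$
which is the desired bound. For $T<T_0$ we use $R(n,T,q)\leq R(n,T_0,q)$, which is bounded by an absolute constant by the cases already treated. This completes the proof of Theorem \ref{thm:main}, given \eqref{eq:claim1}--\eqref{eq:claim3}.

\subsection{Proving \eqref{eq:claim1}}

Fix $y$ with $p(y)>0$. Call a $k$-element set $\mathcal{J}\subseteq\{1,\ldots,2k\}$ \emph{balanced} if
$$\sum_{i\in\mathcal{J}}v(U_i;y)=\sum_{i\notin\mathcal{J}}v(U_i;y)=s(y).$$
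Let $\pi_y$ be the fraction of $k$-element sets that are balanced. If $\pi_y>0$, induction over the slots shows that the actual users produce the feedback $y$. Hence the events $\{\pi_y>0\}$ are disjoint, and each implies $Z>T$.

By \eqref{eq:consistent}, the set $\{1,\ldots,k\}$ is balanced exactly when $Y=Y'=y$. Since $\pi_y$ is symmetric in all $2k$ seeds, the expectation of $1_{\{\mathcal{J}\text{ balanced}\}}/\pi_y$ is the same for every $\mathcal{J}$ (with $0/0=0$). Averaging over $\mathcal{J}$ gives
$$P[\pi_y>0]=\expect{\frac{1_{\{Y=Y'=y\}}}{\pi_y}}.$$
Apply Lemma \ref{lem:anti} to the $2k$ vectors $v(U_i;y)$. When $Y=y$, the determinant in that lemma is at least $\Phi$, because the last $k$ vectors add a positive semidefinite matrix. Thus $\pi_y\leq2e^{d/2}\sqrt{2k/\Phi}$ on this event. Since $Y'$ is independent of $(Y,\Phi)$,
$$P[Z>T]\geq\sum_y\frac{p(y)\,\expect{1_{\{Y=y\}}\sqrt{\Phi/k}}}{2\sqrt2\,e^{d/2}}=\frac{\expect{p(Y)\sqrt{\Phi/k}}}{2\sqrt2\,e^{d/2}}\geq\frac{2^{-H(Y)+D}}{2\sqrt2\,e^{d/2}},$$
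where the last step is Jensen's inequality. This proves \eqref{eq:claim1}.

\subsection{Proving \eqref{eq:claim2}}

For each fixed $y$, let $r_y$ be the probability mass function of $\sum_{i=h+1}^kv(U_i;y)$. By \eqref{eq:consistent} and independence of the seeds,
$$P[Y=y|U^h]=r_y\Big(s(y)-\sum_{i=1}^hv(U_i;y)\Big).$$
At $y=Y$ the argument of $r_y$ equals $W=\sum_{i=h+1}^kV_i$. Therefore
$$H(Y|U^h)=\expect{-\log r_Y(W)}.$$
Condition on $\mathcal{U}$. This fixes $\Phi$ and the mass function $r_Y$, while $W$ is the sum of a uniformly random selection of $\lceil k/2\rceil$ out of $k$ fixed vectors. Cross entropy is at least entropy, and entropy is at least the negative logarithm of the largest point probability. Lemma \ref{lem:anti} thus gives
$$\expect{-\log r_Y(W)\,|\,\mathcal{U}}\geq\frac12\log\frac\Phi k-\log(2e^{d/2}).$$
Taking expectations proves \eqref{eq:claim2}.

\subsection{Proving \eqref{eq:claim3}}\label{sec:predict}

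We predict each count from the earlier counts and two samples of virtual users. The first sample is used to fit a linear regression, and the second to estimate the sum of its residuals. Define
$$A=dI+\sum_{i=1}^jV_iV_i^\top.$$
Apply the Gram--Schmidt procedure, without normalization, to the standard basis under the inner product $x^\top Ax'$. This gives vectors $w_0,\ldots,w_T$, where coordinate $t$ of $w_t$ is 1 and all later coordinates are 0. Let $\sigma_t^2=w_t^\top Aw_t$. Then
\begin{equation}\label{eq:gs}
\sigma_t^2\geq1,\qquad\sigma_0^2=d+j,\qquad\prod_{t=0}^T\sigma_t^2=\det A\leq d^d\Phi,\qquad\sum_{t=0}^T\frac{w_tw_t^\top}{\sigma_t^2}=A^{-1}.
\end{equation}
For $t\in\{1,\ldots,T\}$ define
$$\Delta_t=\sum_{i=j+1}^kw_t^\top V_i-\frac{k-j}{j}\sum_{i=j+1}^{2j}w_t^\top V_i.$$
Coordinates $0,\ldots,t$ of $V_i$ are determined by $U_i$ and $Y^{t-1}$. Hence $w_t$, $\sigma_t$, and the values $w_t^\top V_i$ for $i\leq2j$ are functions of $(U^{2j},Y^{t-1})$. Also, $\sum_{i=1}^kw_t^\top V_i=w_t^\top s(Y)$ equals $S[t]$ plus such a function. It follows that $S[t]-\Delta_t$ is a function of $(U^{2j},Y^{t-1})$. In other words, $\Delta_t$ is the error of a causal prediction of $S[t]$.

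Condition on $\mathcal{U}$ and $U^j$. This fixes $Y$ and $A$, and users $j+1,\ldots,2j$ are a uniform sample of the remaining $k-j$ users. By \eqref{eq:sample}, the conditional mean of $\Delta_t^2$ is at most $(k/j)\sum_{i>j}(w_t^\top V_i)^2$. Dividing by $\sigma_t^2$, summing over $t$, and using \eqref{eq:gs} and exchangeability gives
\begin{equation}\label{eq:errors}
\sum_{t=1}^T\expect{\frac{\Delta_t^2}{\sigma_t^2}}\leq\frac{k^2}{j}\,\expect{\lambda},\qquad\mbox{where }\lambda=V_{j+1}^\top A^{-1}V_{j+1}.
\end{equation}
All eigenvalues of $A$ are at least $d$ and $\|V_{j+1}\|^2\leq d$, so $\lambda\leq1$. Let $A_+=A+V_{j+1}V_{j+1}^\top$. Then
$$\frac{\expect{\lambda}}2\leq\expect{\frac\lambda{1+\lambda}}\overset{(a)}{=}\expect{V_{j+1}^\top A_+^{-1}V_{j+1}}\overset{(b)}{=}\frac{\expect{\mathrm{tr}\left(A_+^{-1}(A_+-dI)\right)}}{j+1}\leq\frac d{j+1},$$
where (a) is the Sherman--Morrison formula; (b) holds because $V_1,\ldots,V_{j+1}$ are exchangeable. Since $d\leq2T$, the sum in \eqref{eq:errors} is at most $4T(k/j)^2$. Therefore
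\begin{align*}
H(Y|U^{2j})&=\sum_{t=1}^TH(S[t]\,|\,U^{2j},Y^{t-1})\\
&\overset{(a)}{\leq}\frac12\sum_{t=1}^T\expect{\log\sigma_t^2}+\frac T2\log\left(2\pi e\Big(4\frac{k^2}{j^2}+\frac1{12}\Big)\right)\\
&\overset{(b)}{\leq}\frac12\expect{\log\frac{d^d\Phi}{j}}+T\log\frac kj+O(T),
\end{align*}
where (a) applies \eqref{eq:maxent} given $(U^{2j},Y^{t-1})$, factors out $\sigma_t^2\geq1$, and uses Jensen's inequality; (b) holds by \eqref{eq:gs}. The last line equals the right side of \eqref{eq:claim3}.

\section{Multiple channels}\label{sec:multi}

Now suppose there are $m$ parallel channels, as in \cite{neely}. On each slot a user may transmit on any subset of them, and all $m$ counts are reported without a cap. Capture occurs when some channel has exactly one transmitter. Let $R_m(n,T)$ be the optimal reliability.

\subsection{Any number of users}

\begin{thm}\label{thm:multi}
For all $n\geq2$ and $m\geq1$,
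$$R_m(n,1)=\Theta(m),\qquad R_m(n,T)=\Theta\left(mT\log\min\{n,mT\}\right)\quad\forall T\geq2.$$
\end{thm}

The best reliability from running a separate, independent algorithm on each channel is $mR(n,T,\infty)$. By Theorem \ref{thm:main} and the Aloha bound, this is $\Theta(mT\log\min\{n,T\})$ for $T\geq2$. With two slots and $n\geq m\geq2$, separate operation therefore loses a factor of order $\log m$.

\begin{IEEEproof}(Theorem \ref{thm:multi} converse)
One channel can simulate $m$ channels by using $mT$ slots, so Theorem \ref{thm:main} gives the bound for $T\geq2$. Let $T=1$. If $n$ is even, the count vectors of the two halves of the population are i.i.d., and so they agree modulo 2 with probability at least $2^{-m}$. All counts are then even. If $n$ is odd, set three users aside and require them to choose the same subset, which has probability at least $4^{-m}$. Hence $R_m(n,1)\leq3m$.
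\end{IEEEproof}

\begin{IEEEproof}(Theorem \ref{thm:multi} achievability)
Aloha on every channel gives reliability $\Omega(mT)$. Let $\kappa=\min\{n,m\}$. It suffices to prove
\begin{equation}\label{eq:two}
R_m(n,2)=\Omega(m\log\kappa)
\end{equation}
for large $\kappa$. Indeed, one can either repeat the two-slot scheme $\lfloor T/2\rfloor$ times or operate the channels separately, and $\kappa\min\{n,T\}\geq\min\{n,mT\}$.

Let $c=\lfloor\kappa/4\rfloor$ and $L=\lceil25c/\log c\rceil\leq m$. There is an $L\times c$ binary matrix that is injective on nonnegative integer vectors with sum at most $2c$. This is the usual random construction \cite{erdos-renyi}\cite{grebinski}. There are at most $2^c\binom{5c}{c}\leq2^{6c}$ nonzero differences of such vectors, and at most $(9c^2)^{\sqrt c}$ of them have support of size at most $\sqrt c$. A random binary row is orthogonal to a vector with support size $w\geq 1$ with probability at most $\min\{1/2,w^{-1/2}\}$ \cite{erdos}. A random matrix thus fails with probability at most $(9c^2)^{\sqrt c}2^{-L}+2^{6c}c^{-L/4}<1$.

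Each user joins at most one of $c$ groups, choosing each with probability $1/n$. On the first slot it transmits the column of its group over $L$ channels. If at most $2c$ users joined, all group sizes are recovered. If one of the sizes is 1, the member of the first such group transmits alone on the second slot.

More than $2c$ users join with probability at most $(e/4)^c$. Now expose the group sizes in order. While at most $2c$ users have been seen, the next size is binomial with between $n/2$ and $n$ trials and success probability in $[1/n,4/(3n)]$. For $n\geq8$ it equals 1 with probability at least $1/10$. The scheme therefore fails with probability at most $(e/4)^c+(9/10)^c$. Running $\lfloor m/L\rfloor$ independent copies on disjoint sets of channels proves \eqref{eq:two}.
\end{IEEEproof}

\subsection{Three users}

The work \cite{neely} finds numerically that three users benefit from correlating their decisions over two channels. For many channels, this case turns out to be the Erd\H{o}s--Szemer\'edi sunflower problem. Three distinct sets form a \emph{sunflower} if no element belongs to exactly two of them. Let $f_m$ be the largest size of a family of subsets of $\{1,\ldots,m\}$ that contains no sunflower.

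\begin{thm}
For three users and $m$ channels, the optimal one-slot failure probability $\epsilon_m$ and the optimal expected capture time $\zeta_m$ satisfy
$$\frac{2}{9f_m^2}\leq\epsilon_m\leq\frac{(m+1)^2}{f_m^2},\qquad\epsilon_m\leq\zeta_m-1\leq\frac94\epsilon_m.$$
\end{thm}

\begin{IEEEproof}
Describe each user by the set of channels on which it is silent. The slot fails if and only if no channel belongs to exactly two of the three sets. There is a sunflower-free family of at least $f_m/(m+1)$ sets of equal size. If each user picks uniformly from it, the slot fails only when all three pick the same set. This proves the upper bound on $\epsilon_m$.

Conversely, suppose a distribution on sets has failure probability $\epsilon$. Draw $3f_m$ sets independently and delete one draw from each failing triple. The remaining draws contain no sunflower and no set three times, so at most $2f_m$ remain. Taking expectations gives $3f_m-(3f_m)^3\epsilon/6\leq2f_m$, which is the lower bound.

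Finally, $1+\epsilon_m\leq\zeta_m\leq1/(1-\epsilon_m)$, where the upper bound repeats a one-slot strategy. Aloha shows that $\epsilon_m\leq5/9$.
\end{IEEEproof}

For large $m$ it is known that $1.55^m\leq f_m\leq1.89^m$ \cite{deuber}\cite{naslund}. Hence $\zeta_m-1$ lies between $3.58^{-m}$ and $2.4^{-m}$ for large $m$. Under independent use of the channels, the expected capture time exceeds 1 by at least $1.8^{-m}$.

\section{Conclusion}

For a known number of indistinguishable users with noiseless count feedback, the optimal reliability of channel capture was shown to be $(\frac12+o(1))\log K$ bits per slot as $K=\min\{n,T,q\}$ grows. This rate cannot be reached by splitting one group at a time, and it can be reached with an arbitrarily small loss in expected capture time. The converse holds for all algorithms and for populations of any size. For parallel channels, joint operation can improve reliability by an unbounded factor when at least two slots are available. The coefficient of $\log\log K$ in Theorem \ref{thm:main}, the leading constants in Theorem \ref{thm:multi}, and the effect of errors in the reported counts are left open.

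\end{document}
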